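# Dimension-Free Quadratic Error Bounds for Bregman Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jalali, Saunderson, Fazel and Hassibi bounded the error of Bregman denoising, divided by the length of the error vector, by the distance from the noise to the subdifferential of the regularizer. Once this distance exceeds a constant, their inequality may leave the error unbounded. We remove the denominator. For exponential families with multilinear statistics and every convex regularizer, the error itself satisfies a dimension-free quadratic bound, provided that the residual is small at each site. The one hypothesis on the model concerns the true distribution, and it holds for Markov random fields of bounded width at every temperature. The leading constant is sharp. For pairwise statistics we give a spectral smallness condition that is necessary up to a constant factor. As an application, unconstrained $\ell_1$-regularized maximum likelihood attains the minimax rate on bounded-degree Ising models from logarithmically many samples.**

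## I. Introduction

A large random field can be estimated accurately at almost every site while its total error is large, since the small errors at different sites add up. This is the usual situation when parameters outnumber samples. It causes no difficulty for Gaussian denoising, where the loss is quadratic. In other exponential families the curvature of the loss may vanish away from the truth, and an analysis based on curvature must first localize the estimate. We give error bounds that require no localization.

### A. Proximal and Bregman Denoising

Let $\Psi$ be a closed convex function that is strictly convex and differentiable on its open domain $\Theta$, and let $\mathtt D_\Psi$ be its Bregman divergence. We observe $\bar x=x_0+z$, where $x_0=\nabla\Psi(\theta_0)$. For a closed convex regularizer $f$ that is finite at $\theta_0$, the *Bregman denoiser* is

$$\widehat\theta=\operatorname*{argmin}_\theta\ \Psi(\theta)-\langle\bar x,\theta\rangle+f(\theta),\tag{1}$$

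whenever the minimum is attained. Write

$$\mathtt D_{\rm sym}=\mathtt D_\Psi(\widehat\theta,\theta_0)+\mathtt D_\Psi(\theta_0,\widehat\theta).$$

For $\Psi=\frac12\|\cdot\|_2^2$, (1) is the proximal map and

$$\mathtt D_{\rm sym}=\|\widehat\theta-\theta_0\|_2^2\le\operatorname{dist}^2(z,\partial f(\theta_0)),\tag{2}$$

where dist is Euclidean distance. Oymak and Hassibi [2] showed that the resulting risk bound is sharp. For general $\Psi$, the main result of Jalali et al. [1, Proposition 1] is

$$\frac{\mathtt D_{\rm sym}}{\|\widehat\theta-\theta_0\|_2}\le\operatorname{dist}(z,\partial f(\theta_0)).\tag{3}$$

### B. Large Total Error

The denominator in (3) matters. Take $p$ independent fair signs, so that $\Psi(\theta)=\sum_i\log\cosh\theta_i$ and $\theta_0=0$. The left side of (3) tends to $1$ as $\widehat\theta_1\to\infty$, whatever the other coordinates are. Thus, as soon as the distance exceeds $1$, inequality (3) allows $\mathtt D_{\rm sym}$ to be arbitrarily large. The Fisher norm version in [1] is the same inequality in this example.

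Other analyses meet this obstacle in different ways. Kakade et al. [3] obtain quadratic bounds after a burn-in that brings the total error below a constant. The analysis of the penalized Ising likelihood in [4] needs a sample size that grows with the total number of edges. The bounds of [5] need no burn-in, but are linear in the noise level. Strict convexity of lattice log-partition functions is classical [6], and volume-independent strong convexity is now available even for quantum systems [7]. It holds on bounded parameter sets, and the estimator in [7] is constrained to such a set.

### C. Our Contribution

We first identify the best possible bound in terms of $\partial f(\theta_0)$. Put $\mathcal M=\nabla\Psi(\Theta)$ and

$$\Lambda(r)=\sup_\theta\ \langle r,\theta-\theta_0\rangle-\mathtt D_\Psi(\theta,\theta_0).\tag{4}$$

**Proposition 1 (Worst-Case Error):** Let $G$ be a nonempty closed convex set.

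(a) If $\partial f(\theta_0)=G$, then

$$\mathtt D_\Psi(\theta_0,\widehat\theta)\le\inf_{g\in G}\Lambda(z-g),\qquad \mathtt D_{\rm sym}\le\inf_{g\in G}\Lambda(2(z-g)).$$

(b) If $\bar x-G$ meets $\mathcal M$, the first bound is an equality for some $f$ with $\partial f(\theta_0)=G$.

(c) If $\bar x-G$ is at positive distance from $\mathcal M$, then $\mathtt D_{\rm sym}$ is unbounded over such $f$.

Part (a) is a standard duality estimate. The use of Fenchel's inequality is suggested in [1], and estimates of this kind appear in [8], [9]. Parts (b) and (c) show that the real task is to bound $\Lambda$, and our main result does this.

Let $y=(y_1,\dots,y_p)$ have *sites* $y_i\in\mathbb R^s$, and write $y_A=\bigotimes_{i\in A}y_i$. A regular minimal exponential family $(P_\theta)$ is *multilinear of order $q$* if its statistic is $(y_A)_{A\in\mathcal E}$, where $\mathcal E$ is a collection of nonempty sets of at most $q$ sites. The base measure is arbitrary, so $q=1$ already includes every canonical family. We assume that $y_A$ is $P_{\theta_0}$-integrable whenever $|A|\le q$.

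**Definition 2:** The law of $y$ is *$B$-dispersed* if there is a latent variable $\omega$ given which the sites are independent, and there are functions $\xi_i=\xi_i(y_i,\omega)\in\mathbb R^s$ with

$$\|\xi_i\|_2\le B,\qquad \mathbb E[\xi_i\mid\omega]=0,\qquad \mathbb E[y_i\xi_i^T\mid\omega]=I.\tag{5}$$

The law of $\omega$ is unrestricted, so correlations need not decay. For $s=1$ it suffices that each site have conditional mean absolute deviation at least $2/B$: center $\operatorname{sign}(y_i-\mathbb E[y_i\mid\omega])$ and divide by that deviation. Examples include an arbitrary random signal in white noise, and photon counts with an arbitrary random intensity bounded away from zero.

A shift $r$ of the mean parameter has *cumulant coordinates* $\kappa=(\kappa_A)_{A\in\mathcal E}$, defined in Section II-B. If no member of $\mathcal E$ contains another, then $\kappa=r$.

**Proposition 3 (Main Result):** Consider a multilinear family of order $q$ in which $P_{\theta_0}$ is $B$-dispersed. For a shift $r$, put

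$$a_A=B^{|A|}\|\kappa_A\|_2,\qquad \eta=6q\max_i\sum_{A\ni i}a_A,\qquad V=\sum_{A\in\mathcal E}\mathbb E\langle\kappa_A,\xi_A\rangle^2\le\|a\|_2^2,$$

where $\xi_A=\bigotimes_{i\in A}\xi_i$.

(a) If $\eta\le1$, then

$$\Lambda(r)\le\min\Big\{2\|a\|_2^2,\ \ \tfrac12V+6\eta\|a\|_2^2\Big\}.\tag{6}$$

(b) Suppose that $s=1$ and that $\mathcal E$ consists of pairs. Let $R$ be the symmetric matrix with entries $r_{\{i,j\}}$ on $\mathcal E$ and zeros elsewhere. If $B^2\|R\|_{\rm op}\le\frac14$, then $\Lambda(r)\le2B^4\|r\|_2^2$.

Consequently, for every $f$ and every $g\in\partial f(\theta_0)$, these bounds apply to $\mathtt D_\Psi(\theta_0,\widehat\theta)$ with $r=z-g$, and to $\mathtt D_{\rm sym}$ with $r=2(z-g)$.

Choosing the subgradient nearest to $z$ gives a direct replacement for (3).

**Corollary 4:** Suppose in addition that all members of $\mathcal E$ have size $q$. Let $r=z-g$, where $g$ is the projection of $z$ onto $\partial f(\theta_0)$. If $\eta\le\frac12$, or if $B^2\|R\|_{\rm op}\le\frac18$ in the setting of (b), then

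$$\mathtt D_{\rm sym}\le8B^{2q}\operatorname{dist}^2(z,\partial f(\theta_0)).\tag{7}$$

If $\eta\le1$, then

$$2\,\mathtt D_\Psi(\theta_0,\widehat\theta)\le(1+12\eta)B^{2q}\operatorname{dist}^2(z,\partial f(\theta_0)).\tag{8}$$

These conditions allow the squared distance to be of order $p$. Nothing is assumed about $\widehat\theta$, or about any distribution other than $P_{\theta_0}$. The next statement verifies the hypothesis for Markov random fields.

**Proposition 5 (Every Temperature):** Let $\mu_i$ be probability measures on the unit ball of $\mathbb R^s$ with covariance at least $\sigma^2I$, and let

$$\mathrm dP\propto\exp\Big(\sum_{|C|\le q}\psi_C(y)\Big)\prod_i\mathrm d\mu_i,\qquad \max_i\sum_{C\ni i}\|\psi_C\|_\infty\le w,$$

where $\psi_C$ depends only on the sites in $C$. Then $P$ is $B$-dispersed with $B=6\sigma^{-2}e^{3^qw}$.

The *width* $w$ need not be small, and the degrees are unrestricted. The idea of splitting white noise off a Markov field is due to Hajek and Berger [10], who treated binary fields of bounded degree. Newman [11] related it to zeros of partition functions, and we follow his route. Propositions 1, 3 and 5 are proved in Section V.

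## II. Background

### A. Bregman Divergence and Exponential Families

Recall that $\mathtt D_\Psi(\theta,\theta')=\Psi(\theta)-\Psi(\theta')-\langle\nabla\Psi(\theta'),\theta-\theta'\rangle$. The set $\mathcal M$ is open and convex [12, Theorem 26.5]. For $x\in\mathcal M$, the function $\Psi-\langle x,\cdot\rangle$ has a unique minimizer, and hence compact sublevel sets. Evaluating (4) at its maximizer gives

$$\Lambda(\nabla\Psi(\theta)-x_0)=\mathtt D_\Psi(\theta_0,\theta).\tag{9}$$

Now let $\Psi$ be the log-partition function of a family with statistic $T$, so that $\mathtt D_\Psi(\theta,\theta')=\mathrm{KL}(P_{\theta'}\|P_\theta)$. Expectations are taken under $P_{\theta_0}$, extended to include $\omega$. Let $Z\ge0$ satisfy $\mathbb EZ=1$ and $\mathbb E[ZT]=x_0+r$. Jensen's inequality gives

$$\mathtt D_\Psi(\theta,\theta_0)=\log\mathbb Ee^{\langle\theta-\theta_0,T-x_0\rangle}\ge\langle r,\theta-\theta_0\rangle-\mathbb E[Z\log Z].$$

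Therefore

$$\Lambda(r)\le\mathbb E[Z\log Z]\le\log\mathbb EZ^2.\tag{10}$$

### B. Cumulant Coordinates

A *matching* is a family, possibly empty, of pairwise disjoint nonempty sets of sites. Given $r$, define $\kappa$ by

$$x_{0,A}+r_A=\sum_M\Big(\bigotimes_{C\in M}\kappa_C\Big)\otimes\mathbb E\,y_{A\setminus\bigcup M}\qquad(A\in\mathcal E).\tag{11}$$

The sum is over matchings $M\subseteq\mathcal E$ with $\bigcup M\subseteq A$. Tensor factors are ordered by site, and $y_\emptyset=1$. The term $M=\{A\}$ equals $\kappa_A$, so (11) determines $\kappa$ by recursion on $|A|$. When $\mathcal E$ is closed under taking nonempty subsets, $\kappa_A$ is the change in the joint cumulant of the sites in $A$.

## III. Interpretations of the Bounds

### A. The Fisher Norm and the Leading Constant

Suppose that the sites are independent, centered and bounded under $P_{\theta_0}$, with invertible covariances $\Sigma_i$. Take $\xi_i=\Sigma_i^{-1}y_i$. The Fisher information $\mathcal F_0$ is block diagonal with blocks $\bigotimes_{i\in A}\Sigma_i$, so $V=\kappa^T\mathcal F_0^{-1}\kappa$. When $\kappa=r$, the leading term of (6) is therefore given by the Fisher distance of [1, Corollary 2]. The remainder is now governed by the local quantity $\eta$, in place of $\|\widehat\theta-\theta_0\|$.

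For fair signs and pairwise disjoint sets $A$, we have $B=1$ and $\Lambda(r)\ge\frac12\|r\|_2^2$, because $\log\cosh t\le t^2/2$. By Proposition 1(b), the bound (8) is then attained up to the factor $1+12\eta$, in every dimension. Rescaling the signs to $\pm1/B$ shows that the factor $B^{2q}$ is also exact.

### B. Necessity of a Smallness Condition

Take fair signs and let $\mathcal E$ consist of all pairs. Then (7) holds for every $f$ when $\|R\|_{\rm op}\le\frac18$. If $\|R\|_{\rm op}>1$, one of the matrices $I\pm R$ is not positive semidefinite, so one of $\pm r$ lies outside the closure of $\mathcal M$. By Proposition 1(c), that residual permits unbounded error. Up to a factor of $8$, the operator norm ball is thus the largest symmetric set of residuals on which any finite bound on $\mathtt D_{\rm sym}$ can hold.

### C. Necessity of Cumulants

Add the singletons to this family, and take $r_i=\epsilon$ and $r_{ij}=0$. The shift is small at every site. However, it prescribes the covariance $I-\epsilon^2\mathbf 1\mathbf 1^T$, which is impossible when $p\epsilon^2>1$. For statistics of mixed orders, $\kappa$ therefore cannot be replaced by $r$ in Proposition 3.

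## IV. Example: Sparse Ising Model Estimation

Let $y\in\{\pm1\}^p$, $\theta=(h,J)$, and

$$P_\theta(y)\propto\exp\Big(\sum_ih_iy_i+\sum_{i<j}J_{ij}y_iy_j\Big).$$

Let $\bar x$ collect the empirical first and second moments of $n$ independent samples from $P_{\theta_0}$. Take $f(\theta)=\lambda\|J\|_1=\lambda\sum_{i<j}|J_{ij}|$. Then (1) is the $\ell_1$-regularized maximum likelihood estimator, with unpenalized fields and no side constraint.

**Proposition 6:** Suppose that $|h_{0,i}|+\sum_{j\ne i}|J_{0,ij}|\le w$ for all $i$, and put $B=6e^{9w}$. Let $\nu>0$ and

$$8\sqrt{(2\nu+4)\log p/n}\le\lambda\le1/(6B).$$

With probability at least $1-2p^{-\nu}$, the estimator exists, $\|z\|_\infty\le\lambda/8$, and

$$\mathtt D_{\rm sym}+\lambda\|\widehat J-J_0\|_1\le8B^2\sum_{i=1}^pz_i^2+32B^4\sum_{i<j}\min\{\lambda^2,\lambda|J_{0,ij}|\}.\tag{12}$$

Here $z_i$ is the error in the $i$th empirical mean, so $\mathbb E\sum_iz_i^2\le p/n$. Appendix A contains the proof.

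For fixed $w$, a graph with $k$ edges and the smallest admissible $\lambda$, the error is of order $(p+k\log p)/n$ in probability. This holds as soon as $n$ exceeds a constant multiple of $\log p$, whatever the value of $k$. No incoherence, restricted eigenvalue or high temperature condition is used. Appendix B shows that the rate is optimal on graphs of bounded degree.

Logarithmic sample sizes were known for nodewise regression [13], which uses the individual samples, whereas (1) uses only $\bar x$. Our result is statistical and does not address the cost of computing (1). We have not optimized the dependence on $w$.

## V. Proof of Main Results

By (10), we need a density with exactly prescribed moments and small entropy. We use a matching polynomial. Cluster expansions have been used before to realize prescribed correlations [14]. The additional task here is to bound the entropy by a sum of squares, with no loss in the dimension or the degrees. The argument has three ingredients.

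*a) Zero-free matching polynomials:* For complex weights $c=(c_A)$, let $Z(c)=\sum_M\prod_{A\in M}c_A$, summed over all matchings. The following criterion and its proof are classical; see [15].

**Lemma 7:** Let $0<\rho<1$, and suppose that $\sum_{A\ni i}|c_A|\rho^{1-|A|}\le1-\rho$ for every $i$. Then $Z(c)\ne0$, and $Z(c)>0$ if $c$ is real.

*Proof.* Let $Z_W$ be the sum over matchings inside $W$, so that $Z_\emptyset=1$. We show by induction on $|W|$ that $|Z_W/Z_{W\setminus i}-1|\le1-\rho$ for $i\in W$. We have

$$Z_W=Z_{W\setminus i}+\sum_{A:\ i\in A\subseteq W}c_AZ_{W\setminus A}.$$

The induction hypothesis gives $|Z_{W\setminus A}|\le\rho^{1-|A|}|Z_{W\setminus i}|$, and the claim follows. ■

*b) Counting connected families:* Let $\mathcal H$ be a finite list of nonempty sets of sites, in which repeated sets count as different members. A sublist is *connected* if its intersection graph is connected. For a nonempty set $A$ and a possibly empty sublist $\gamma$, write $\gamma\sim A$ if $\gamma$ together with $A$ is connected. Let $N(A,\gamma)$ be the number of sites that they cover. For weights $b$, write $b_\gamma=\prod_{\alpha\in\gamma}b_\alpha$.

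**Lemma 8:** If $b_\alpha\ge0$ and $\prod_{\alpha\ni i}(1+b_\alpha)\le e^\beta$ for all $i$, then

$$\sum_{\gamma\sim A}e^{-\beta N(A,\gamma)}b_\gamma\le1.$$

*Proof.* Retain each $\alpha$ independently with probability $b_\alpha/(1+b_\alpha)$. The retained members connected to $A$ are exactly those of $\gamma$ with probability $b_\gamma\prod(1+b_\alpha)^{-1}$, where the product runs over all members meeting a site covered by $A$ or $\gamma$. This probability is at least $b_\gamma e^{-\beta N(A,\gamma)}$. The events are disjoint for different $\gamma$. ■

*c) Double covers:* Let $\mathcal H$ consist of a red copy and a blue copy of $\mathcal E$. A *double cover* is a sublist formed by a red matching and a blue matching with the same nonempty union. The next lemma turns a local $\ell_1$ condition into a global $\ell_2$ bound.

**Lemma 9:** Give both copies of $A$ the weight $a_A\ge0$. If $\sum_{A\in\mathcal E:\,A\ni i}a_A\le1/(6q)$ for all $i$, then

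$$\sum_{\Gamma\text{ connected double cover}}a_\Gamma\le2\|a\|_2^2.$$

*Proof.* Apply Lemma 8 with $b=2a$ and $\beta=2/(3q)$. For $A\in\mathcal E$ we have $N(A,\gamma)\le q(1+|\gamma|)$. Since $e^{2/3}<2$, this gives

$$\sum_{\gamma\sim A}a_\gamma\le2.\tag{13}$$

A connected double cover $\Gamma$ has at least two members. Choose two leaves $\alpha,\alpha'$ of a spanning tree of its intersection graph, and let $\gamma=\Gamma\setminus\{\alpha,\alpha'\}$. Then $\gamma\sim\alpha$, $\gamma\sim\alpha'$, and

$$a_\Gamma\le\tfrac12a_\alpha^2a_\gamma+\tfrac12a_{\alpha'}^2a_\gamma.$$

The pair $(\alpha,\gamma)$ determines $\Gamma$. Indeed, $\alpha'$ consists of the sites covered only once by $\gamma\cup\{\alpha\}$, and it has the color those sites lack. The same holds for $(\alpha',\gamma)$. Each pair is therefore used at most once, and by (13) the sum is at most

$$\tfrac12\sum_{\alpha\in\mathcal H}a_\alpha^2\sum_{\gamma\sim\alpha}a_\gamma\le2\|a\|_2^2.\qquad■$$

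*Proof of Proposition 3.* We may assume that $\kappa\ne0$. Steps 1–3 prove (a), and Step 4 proves (b). The final assertion then follows from Proposition 1(a).

*Step 1: a density with the prescribed moments.* Let $u_A=\langle\kappa_A,\xi_A\rangle$ for $A\in\mathcal E$, and $u_A=0$ otherwise. Then $|u_A|\le a_A$. For $\zeta\in\mathbb C$, put $Z_\zeta=Z(\zeta u)$.

With $\rho=q/(q+1)$ we have $\rho^{-q}\le e$. Hence Lemma 7 applies to weights on $\mathcal E$ whenever $\sum_{A\ni i}|c_A|\le1/(eq)$ for all $i$. It follows that $Z_\zeta\ne0$ for $|\zeta|\le2/\eta$, and that $Z_1>0$.

Conditionally on $\omega$, a product in which some site occurs only through a single factor $\xi_i$ has mean zero. Thus $\mathbb EZ_\zeta=1$ for all $\zeta$. For the same reason, only matchings inside $A$ contribute to $\mathbb E[y_AZ_1]$. By (5), $\mathbb E[y_Cu_C\mid\omega]=\kappa_C$, so each such matching contributes its term in (11). Hence $\mathbb E[y_AZ_1]=x_{0,A}+r_A$, and (10) applies to $Z_1$.

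*Step 2: the second moment.* Expand $\mathbb E|Z_\zeta|^2$ over pairs of matchings. A term vanishes unless the two matchings have the same union. Each remaining pair splits uniquely into connected double covers. For $|\zeta|\le1/\eta$, Lemma 9 applied to $|\zeta|a$ gives

$$\mathbb E|Z_\zeta|^2\le\prod_{\Gamma\text{ connected}}\big(1+|\zeta|^{|\Gamma|}a_\Gamma\big)\le\exp\big(2|\zeta|^2\|a\|_2^2\big).\tag{14}$$

With $K=\mathbb E[Z_1\log Z_1]$, we obtain $\Lambda(r)\le K\le2\|a\|_2^2$. This is the first bound in (6). It implies the second when $\eta\ge\frac13$.

*Step 3: the leading constant.* Assume that $\eta<\frac13$, and define

$$H(\zeta)=\mathbb E[Z_1\log Z_\zeta]=\sum_{m\ge1}H_m\zeta^m,$$

using the branch of $\log Z_\zeta$ that vanishes at $\zeta=0$. This logarithm is a sum of at most $p$ terms $\log(1-\zeta/\zeta_j)$ with $|\zeta_j|>2/\eta$. It is therefore uniformly bounded on smaller discs, and $H$ is analytic for $|\zeta|<2/\eta$.

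For $|\zeta|\le1/\eta$, Jensen's inequality and (14) give

$$2\operatorname{Re}H(\zeta)=K+\mathbb E\Big[Z_1\log\frac{|Z_\zeta|^2}{Z_1}\Big]\le K+\log\mathbb E|Z_\zeta|^2\le\frac{4\|a\|_2^2}{\eta^2}.$$

Carathéodory's inequality states that if an analytic function vanishes at $0$ and has real part at most $L$ on $|\zeta|\le\varrho$, then its $m$th coefficient has modulus at most $2L/\varrho^m$. Hence $|H_m|\le4\eta^{m-2}\|a\|_2^2$.

Next, $H_1=\mathbb E[Z_1\sum_Au_A]$. This equals $V$ plus terms indexed by a set $A$ and a partition of $A$ into at least two members of $\mathcal E$. These terms correspond to distinct connected double covers with at least three members. Lemma 9 applied to $a/\eta$ bounds their total by $\eta^3\cdot2\|a/\eta\|_2^2$. Thus $H_1\le V+2\eta\|a\|_2^2$.

Finally, $H(1)=K$ and $H'(1)=\mathbb E[\partial_\zeta Z_\zeta]_{\zeta=1}=0$. The second identity lets us eliminate $H_2$:

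$$\begin{aligned}K=H(1)-\tfrac12H'(1)&=\tfrac12H_1-\sum_{m\ge3}\Big(\frac m2-1\Big)H_m\\&\le\tfrac12V+\Big(\eta+\frac{2\eta}{(1-\eta)^2}\Big)\|a\|_2^2\le\tfrac12V+6\eta\|a\|_2^2.\end{aligned}$$

*Step 4: the spectral condition.* We use Gaussian sign rounding with a sine correction, a device familiar from proofs of Grothendieck's inequality. Let $S$ be the entrywise sine of $\frac\pi2B^2R$. The operator norm is submultiplicative for entrywise products, so $\|S\|_{\rm op}\le\sinh(\pi/8)<\frac12$.

Let $\varepsilon$ be the vector of signs of an $\mathcal N(0,I+S)$ vector. Its entries have mean zero. By Sheppard's formula, $\varepsilon_i\varepsilon_j$ has mean $\frac2\pi\arcsin S_{ij}=B^2R_{ij}$ for $i\ne j$.

Given $\varepsilon$, draw $(y,\omega)$ with density $\prod_i(1+\varepsilon_i\xi_i/B)$ relative to its original law. This keeps the law of $\omega$ and the conditional independence of the sites, and adds $\varepsilon_i/B$ to the conditional mean of $y_i$. After averaging over $\varepsilon$, the mean of $y_iy_j$ has increased by $R_{ij}$.

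The same procedure started from $\mathcal N(0,I)$ returns the original law. By (10) and data processing,

$$\Lambda(r)\le\tfrac12\big(\operatorname{tr}S-\log\det(I+S)\big)\le\tfrac25\|S\|_F^2\le\tfrac{\pi^2}5B^4\|r\|_2^2\le2B^4\|r\|_2^2.$$

Here we used $t-\log(1+t)\le\frac45t^2$ for $t\ge-\frac12$, and $\|R\|_F^2=2\|r\|_2^2$. ■

*Proof of Proposition 5.* Put $\beta=3^qw$, $\tau=e^{-\beta}/2$ and $\delta=\tau/(1+\tau)$. Let $\pi$ be the density of $P$ relative to $\mu=\bigotimes_i\mu_i$, and let $E_i$ integrate out site $i$ against $\mu_i$. Resampling site $i$ from $\mu_i$ with probability $\delta$ acts on densities as $(1-\delta)I+\delta E_i$. The inverse of this operator is $(1+\tau)I-\tau E_i$. Applying all the inverses to $\pi$ gives

$$\widetilde\pi(\omega)=\int\pi\ \mathrm d\bigotimes_i\big((1+\tau)\mathbf 1_{\omega_i}-\tau\mu_i\big),\tag{15}$$

where $\mathbf 1_{\omega_i}$ is the point mass at $\omega_i$. This function has $\mu$-integral one. We claim that it is positive.

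Fix $\omega$, and let $y^F$ agree with $y$ on $F$ and with $\omega$ elsewhere. Möbius inversion gives

$$\log\frac{\pi(y)}{\pi(\omega)}=\sum_{F\ne\emptyset}U_F(y),\qquad U_F(y)=\sum_{C\supseteq F}\ \sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\psi_C(y^{F'}).$$

The function $U_F$ depends only on the sites in $F$, and it vanishes if $y_i=\omega_i$ for some $i\in F$. Also,

$$\sum_{F\ni i}\|U_F\|_\infty\le\sum_{C\ni i}2\cdot3^{|C|-1}\|\psi_C\|_\infty\le\beta.$$

Expand $\prod_F(1+(e^{U_F}-1))$ in (15). Each signed measure in (15) has total mass one, so each term factors over its connected components. Hence $\widetilde\pi(\omega)=\pi(\omega)Z(c)$, where $c_A$ sums the integrals of $\prod_{F\in\gamma}(e^{U_F}-1)$ over connected families $\gamma$ with union $A$.

The point masses at sites in $A$ contribute nothing to these integrals. With $b_F=e^{\|U_F\|_\infty}-1$, we therefore have $|c_A|\le\tau^{|A|}\sum_\gamma b_\gamma$. Lemma 8, applied to the set $\{i\}$, gives $\sum_{A\ni i}2^{|A|}|c_A|\le1$. Lemma 7 with $\rho=\frac12$ proves the claim.

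We can thus generate $P$ by drawing $\omega$ from $\widetilde\pi\,\mathrm d\mu$, and then drawing the sites independently from $(1-\delta)\mathbf 1_{\omega_i}+\delta\mu_i$. Each conditional covariance is at least $\delta\sigma^2I$. The choice

$$\xi_i=\operatorname{Cov}(y_i\mid\omega)^{-1}\big(y_i-\mathbb E[y_i\mid\omega]\big)$$

satisfies (5), because $\|\xi_i\|_2\le2/(\delta\sigma^2)\le6e^\beta/\sigma^2$. ■

*Proof of Proposition 1.* Let $\Delta=\widehat\theta-\theta_0$. Optimality gives $\widehat g=\bar x-\nabla\Psi(\widehat\theta)\in\partial f(\widehat\theta)$. Since $\mathtt D_{\rm sym}=\langle z-\widehat g,\Delta\rangle$, we obtain

$$\mathtt D_{\rm sym}\le\langle z,\Delta\rangle+f(\theta_0)-f(\widehat\theta).$$

Multiply by $t>0$ and bound $\langle tr,\Delta\rangle$ using (4). For every $r$, this gives

$$t\,\mathtt D_{\rm sym}-\mathtt D_\Psi(\widehat\theta,\theta_0)\le\Lambda(tr)+t\big[\langle z-r,\Delta\rangle+f(\theta_0)-f(\widehat\theta)\big].\tag{16}$$

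The bracket is nonpositive when $z-r\in\partial f(\theta_0)$. Taking $t=1$ and $t=2$ proves (a).

For (b), take $f_G(\theta)=\sup_{g\in G}\langle g,\theta-\theta_0\rangle$. Then $\partial f_G(\theta_0)=G$, and all subgradients of $f_G$ lie in $G$. Choose $g\in G$ with $\bar x-g\in\mathcal M$. The objective dominates $\Psi-\langle\bar x-g,\cdot\rangle$ up to a constant, so a minimizer exists. Now $\widehat g\in G$, and (9) gives $\Lambda(z-\widehat g)=\mathtt D_\Psi(\theta_0,\widehat\theta)$.

For (c), separation provides a unit vector $v$ and $c>0$ such that $\langle x,v\rangle+c\le\langle\bar x-g,v\rangle$ for all $x\in\mathcal M$ and $g\in G$. The derivative of $\Psi$ in direction $v$ is then bounded above. Since $\Psi$ is closed and $\Theta$ is open, the ray $\{\theta_0+\varrho v:\varrho\ge0\}$ stays in $\Theta$. Along this ray, the objective with regularizer $f_G$ decreases by at least $c\varrho$.

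Add to $f_G$ the indicator of the closed ball of radius $\varrho$ about $\theta_0$. The subdifferential at $\theta_0$ is still $G$, and a minimizer exists. For a fixed $g\in G$, the objective at this minimizer lies below its value at $\theta_0$ by at most $\|z-g\|_2\|\Delta\|_2$, and by at least $c\varrho$. Hence $\|\Delta\|_2\to\infty$ as $\varrho\to\infty$. Compactness of sublevel sets gives $\mathtt D_\Psi(\widehat\theta,\theta_0)\to\infty$. ■

## Appendix

### A. Details: Sparse Ising Model Estimation in Section IV

*Proof of Proposition 6.* There are at most $p^2$ statistics, each with values $\pm1$. Hoeffding's inequality gives $\|z\|_\infty\le\lambda/8$ with probability at least $1-2p^2e^{-n\lambda^2/128}\ge1-2p^{-\nu}$. We work on this event. By Proposition 5, $P_{\theta_0}$ is $B$-dispersed.

*Existence.* Let $m_i=\mathbb Ey_i$. For either sign, (5) gives $1=\mathbb E[(y_i\mp1)\xi_i]\le B(1\mp m_i)$. Hence $|\bar x_i|<1$. Mix the empirical law, with weight $1-\lambda/2$, and the product law with means $\bar x_i$, with weight $\lambda/2$. The mixture has full support, so its moment vector $x'$ lies in the interior of the moment polytope, which is $\mathcal M$.

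The vector $\bar x-x'$ vanishes on singletons and has entries of modulus at most $\lambda$ on pairs. Thus $f\ge\langle\bar x-x',\cdot\rangle$. The objective dominates $\Psi-\langle x',\cdot\rangle$, so it has a minimizer.

*Choice of shift.* Let $\Delta_{ij}=\widehat J_{ij}-J_{0,ij}$, and let $\mathcal S$ be the set of pairs with $|J_{0,ij}|>8B^4\lambda$. Each site belongs to at most $w/(8B^4\lambda)$ such pairs. Set

$$\kappa_i=2z_i,\qquad\kappa_{ij}=\begin{cases}4\lambda\operatorname{sign}(\Delta_{ij})&\text{on }\mathcal S,\\0&\text{otherwise.}\end{cases}$$

Let $2r$ be the shift with these cumulant coordinates. Then $\eta\le3B\lambda+6w/B^2\le1$. Proposition 3 is deterministic, so it applies to this data-dependent shift and gives

$$\Lambda(2r)\le8B^2\sum_iz_i^2+32B^4\lambda^2|\mathcal S|.\tag{17}$$

*Error bound.* By (11), $r_i=z_i$ and

$$2r_{ij}=\kappa_{ij}+\kappa_im_j+m_i\kappa_j+\kappa_i\kappa_j.$$

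Since $|\kappa_i|\le\lambda/4\le1$, we have $|z_{ij}-r_{ij}+\kappa_{ij}/2|\le\lambda/2$. Singletons contribute nothing to the bracket in (16). A pair in $\mathcal S$ contributes at most

$$\big(\tfrac\lambda2-2\lambda+\lambda\big)|\Delta_{ij}|=-\tfrac\lambda2|\Delta_{ij}|.$$

Any other pair contributes at most

$$\tfrac\lambda2|\Delta_{ij}|+\lambda\big(2|J_{0,ij}|-|\Delta_{ij}|\big).$$

Hence (16) with $t=2$ gives

$$\mathtt D_{\rm sym}+\lambda\|\widehat J-J_0\|_1\le\Lambda(2r)+4\lambda\sum_{\{i,j\}\notin\mathcal S}|J_{0,ij}|.$$

On $\mathcal S$, the minimum in (12) equals $\lambda^2$. Off $\mathcal S$, the quantity $4\lambda|J_{0,ij}|$ is at most $32B^4$ times that minimum. Together with (17), this proves (12). ■

### B. Optimality of the Rate

For bounded degree, (12) gives divergence $O(p\log p/n)$ and $\ell_1$ error $O(p\sqrt{\log p/n})$. A standard Fano argument matches both rates.

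Fix $w>0$, let $p$ be large, and let $n\ge\log p$. Put $m=\lfloor p/2\rfloor$ and $b^2=c\log p/n$, where $0<c\le\min\{1,w^2\}$. Consider zero-field models with coupling $b$ on a perfect matching between two fixed sets of $m$ sites.

At most $2^mm^{m/2}$ of the $m!$ matchings share more than $m/2$ edges with a given one. Greedy selection therefore gives $e^{\Omega(p\log p)}$ models whose parameters differ pairwise in at least $m$ entries. Each model has divergence at most $mb^2$ from the uniform law. For small enough $c$, Fano's inequality shows that every test among them errs with probability at least $\frac12$ under some model.

Two such parameters $\theta,\theta'$ are at $\ell_1$ distance at least $mb$. To separate them in divergence, apply Proposition 3 at $\theta$ with $r=(\theta'-\theta)/(8B^4)$, and at $\theta'$ with $-r$. These shifts vanish on singletons, so they equal their cumulant coordinates, and $\eta\le3b/B^2\le1$. By (4), every parameter $\vartheta$ satisfies

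$$\mathtt D_\Psi(\vartheta,\theta)+\mathtt D_\Psi(\vartheta,\theta')\ge\langle r,\theta'-\theta\rangle-4B^4\|r\|_2^2\ge\frac{mb^2}{16B^4}.$$

An estimate with $\ell_1$ error below $mb/2$, or with divergence below $mb^2/(32B^4)$, would therefore identify the model. No estimator achieves either accuracy with probability greater than $\frac12$ under all of these models.
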